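# WHEN THE BOUNDARY AXIOM OF BREGMAN FUNCTIONS IS REDUNDANT FOR CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Butnariu, Byrne and Censor reduced the definition of a Bregman function to five axioms. The last one is used to make iterates converge, and an essentially smooth function with a bounded zone can satisfy all five only on a polytope. We determine where this axiom can be dropped. Let $g$ be essentially smooth and satisfy the other four axioms. Then Bregman's method converges for every consistent countable family of convex sets, under every admissible control, if and only if the zone has the following property: parallel chords issuing from two points of an open boundary segment have a limiting ratio whenever they shrink continuously to zero. In particular, the answer does not depend on $g$. The property holds for all zones given by finitely many convex polynomial inequalities. For finitely many sets under almost cyclic control, no condition on the zone is needed in dimension at most three. In dimension four there is a zone on which alternating projections can diverge for every such $g$.

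*Key words and phrases.* Bregman function, Bregman projection, zone, modulus of total convexity, proximal point method, mirror descent.

## 1. Introduction

Censor and Lent [8] extracted from Bregman's paper [5] a list of axioms under which his projection method converges. After the reductions made by Solodov and Svaiter [16] and by Butnariu, Byrne and Censor [7], five remain. Throughout, $S\subseteq\mathbb R^n$ is nonempty, open and convex, and $K:=\operatorname{cl}S$.

**Definition 1.1** A function $g:K\to\mathbb R$ is a *Bregman function* with *zone* $S$ if:

(i) $g$ is continuous on $K$;

(ii) $g$ is strictly convex on $K$;

(iii) $g$ is differentiable on $S$;

(iv) the sets $\{x\in S\mid D(z,x)\le\alpha\}$ are bounded for all $z\in K$ and $\alpha>0$, where
$$D(z,x):=g(z)-g(x)-\langle\nabla g(x),z-x\rangle;$$

(v) $D(z,x^k)\to0$ whenever $\{x^k\}\subset S$ converges to $z$.

We call $g$ a *kernel* if it satisfies (i)–(iv) and is *essentially smooth*, that is, $\|\nabla g(x)\|\to\infty$ as $x$ tends to a boundary point of $S$. If a closed convex set $C$ meets $S$ and $x\in S$, then $D(\cdot,x)$ has a unique minimizer $P_Cx$ on $C\cap K$, and this point lies in $S$ [2, Theorem 3.12].

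A finite or countable family $\{C_i\}$ of closed convex sets is *consistent* if each set meets $S$ and the sets have a common point in $K$. *Bregman's method* is the iteration
$$x^0\in S,\qquad x^{k+1}=P_{C_{i(k)}}x^k.\tag{1.1}$$
The control $i(\cdot)$ is *admissible* (Browder [6]) if each index $i$ occurs in every block of $M_i$ consecutive steps, for some finite $M_i$. For a finite family this is almost cyclic control.

Conditions (i)–(iv) make the iterates bounded and their cluster points feasible. Condition (v) serves to show that there is only one cluster point. Whether it follows from the others was asked in [7]. It does not: it fails for the von Neumann entropy [2, Example 7.29], and Pauwels [14] proved that a kernel with a bounded zone satisfies (v) if and only if $K$ is a polytope. He concluded that other zones need a different convergence theory. Our aim is to supply one and to find its exact range.

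For $z\in K$ and $y\in\mathbb R^n$ put
$$\rho_z(y):=\sup\{t\ge0\mid z+ty\in K\}.$$
The chord of $K$ issuing from $z$ in the direction $y\ne0$ has length $\rho_z(y)\|y\|$.

**Definition 1.2** The zone $S$ satisfies the *chord condition* if the following holds. Let $z,z'$ be distinct points of an open segment contained in $K$. Let $y:[0,\infty)\to\mathbb R^n\setminus\{0\}$ be a continuous path such that every ray $z+\mathbb R_+y(t)$ meets $S$ and $\rho_z(y(t))\|y(t)\|\to0$. Then
$$\lim_{t\to\infty}\frac{\rho_{z'}(y(t))}{\rho_z(y(t))}\quad\text{exists}.\tag{1.2}$$

The limit may depend on the path. The condition is vacuous for polyhedra, where the chords from a fixed point cannot shrink to zero, and for strictly convex sets, which have no boundary segments.

**Theorem 1.3** *For a kernel $g$ with zone $S$ the following are equivalent:*

*(a) $S$ satisfies the chord condition.*

*(b) A bounded sequence $\{x^k\}\subset S$ converges whenever $\{D(z,x^k)\}$ has a finite limit for each of its cluster points $z$ and*
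$$\min\{D(x^{k+1},x^k),D(x^k,x^{k+1})\}\to0.\tag{1.3}$$

*(c) For every consistent family, admissible control and starting point, the sequence (1.1) converges to a common point of the family.*

*(d) Statement (c) holds for families of half-spaces.*

Thus the zone alone decides the matter, and a failure cannot be repaired by choosing another kernel. The proof that (d) implies (a) uses infinitely many half-spaces. This cannot always be avoided, because the chord condition can fail in $\mathbb R^3$ and we have the following result.

**Theorem 1.4** *If $n\le3$, then (1.1) converges for every kernel, every finite consistent family and every almost cyclic control. In $\mathbb R^4$ there is a bounded zone which carries kernels and on which every kernel has a divergent sequence of alternating projections onto some consistent pair of sets.*

The closest earlier work is [2] and [14]. Recent convergence results for separable kernels are in [10], and divergent mirror descent sequences for specially built Legendre functions appear in [4] and [13]. Two devices used below come from Hilbert space counterexamples. One is projection onto slowly turning cones or subspaces, as in Hundal [11] and Kopecká and Paszkiewicz [12]. The other is alternation between a hyperplane and a convex set just above it, as in [11] and [3].

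Section 2 proves that the chord condition is sufficient, using the modulus of total convexity from [7]. Section 3 proves necessity. Section 4 treats finite families, and Section 5 gives an application to minimization. For $n\ge4$, we do not determine exactly which zones guarantee convergence for all *finite* families.

## 2. Short chords

**2.1** Let $g$ satisfy (i)–(iv). By [7, Lemmas 2.2 and 2.5], for each bounded $E\subset S$ there is a nondecreasing function $\nu$, with $\nu(0)=0$ and $\nu(t)>0$ for $t>0$, such that
$$D(w,x)\ge\nu(\|w-x\|)\qquad(w\in K,\ x\in E).\tag{2.1}$$
In particular, $D(w^k,x^k)\to0$ implies $\|w^k-x^k\|\to0$ when $\{x^k\}$ is bounded.

Write $D(\cdot,x)=g-\ell_x$, where $\ell_x$ is the affine function tangent to $g$ at $x$. If $D(\cdot,x^k)$ has a finite limit at each point of a set $Z\subseteq K$, then $\ell_{x^k}$ converges uniformly on bounded subsets of $\operatorname{aff}Z$. Hence $D(\cdot,x^k)$ converges on $K\cap\operatorname{aff}Z$ to a continuous function.

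For $w\in S$, the inequality $\ell_x\le g$ on a small ball about $w$ gives
$$\|\nabla g(x)\|\le M_w\,(1+D(w,x))\qquad(x\in S).\tag{2.2}$$
For a kernel, each set $\{x\in S\mid D(w,x)\le\alpha\}$ therefore has compact closure in $S$.

Finally, for $x,x^+\in S$ and $w\in K$,
$$D(w,x)-D(w,x^+)=D(x^+,x)+\langle\nabla g(x^+)-\nabla g(x),w-x^+\rangle.\tag{2.3}$$
A point $x^+\in C\cap S$ equals $P_Cx$ exactly when the last term is nonnegative for all $w\in C$.

**2.2** For $z\in K$, the set $\Omega_z:=\{t(x-z)\mid t>0,\ x\in S\}$ is an open convex cone. It contains $0$ only if $z\in S$. The function $\rho_z$ is the reciprocal of the gauge of $K-z$, so it is continuous from $\Omega_z$ to $(0,\infty]$. For fixed $y$, the function $z\mapsto\rho_z(y)$ is concave and nonnegative. Hence the ratio in (1.2) stays between two positive constants.

We shall use the identity
$$z+(1-\tau)(y+v)=(1-\tau)(z+y)+\tau\Big(z+\frac{1-\tau}{\tau}v\Big),\qquad0<\tau<1.\tag{2.4}$$
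Let $z$ belong to a relatively open convex set $Z\subseteq K$. Taking $\tau$ near $1$ in (2.4) shows that $\Omega_z$ is invariant under translations parallel to $\operatorname{aff}Z$.

**2.3** The next lemma locates a cluster point as the point of contact between a limiting Bregman distance and a limiting profile of chord lengths.

**Lemma 2.3** *Let $Z\subseteq K$ be convex and relatively open, let $z_0\in Z$ and put $A=\operatorname{aff}Z$. Let $\{x^k\}\subset S$ be bounded, with modulus $\nu$, and suppose that:*

*(i) $D(\cdot,x^k)$ converges on $K\cap A$ to a finite function $d$;*

*(ii) there are points $w^k=p^k+y^k\in K$ with $D(w^k,x^k)\to0$, where $p^k\in A$, $p^k\to p\in\operatorname{cl}Z$, $y^k\to0$ and $d(p)>0$;*

*(iii) $y^k$ is a nonnegative multiple of a vector $\theta^k$ with $0<\rho_{z_0}(\theta^k)<\infty$, and $\rho_z(\theta^k)/\rho_{z_0}(\theta^k)\to u(z)<\infty$ for $z\in Z$.*

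*Then there is $\mu>0$ such that*
$$\mu u(z)\le d(z)-\nu(\|z-p\|/2)\qquad(z\in Z),\tag{2.5}$$
$$\mu u((1-\tau)p+\tau z_0)\ge(1-\tau)d(p)\qquad(0<\tau<1).\tag{2.6}$$

**Proof.** By (2.1), $x^k\to p$. Moreover,
$$\langle\nabla g(x^k),y^k\rangle=g(w^k)-D(w^k,x^k)-\ell_{x^k}(p^k)\to d(p),$$
so $y^k\ne0$ for large $k$. Suppose that $z\in Z$, $t\ge0$ and $z+ty^k\in K$ for infinitely many $k$. Along these indices $D(z+ty^k,x^k)\to d(z)-td(p)$, and (2.1) gives
$$td(p)\le d(z)-\nu(\|z-p\|/2).$$
Thus $\rho_{z_0}(y^k)$ is eventually bounded. Pass to a subsequence on which $d(p)\rho_{z_0}(y^k)\to\mu$. Then $d(p)\rho_z(y^k)\to\mu u(z)$, and (2.5) follows.

Put $z_\tau=(1-\tau)p+\tau z_0$. For large $k$,
$$z_\tau+(1-\tau)y^k=(1-\tau)w^k+\tau\Big(z_0+\frac{1-\tau}{\tau}(p-p^k)\Big)\in K.$$
Hence $\rho_{z_\tau}(y^k)\ge1-\tau$. This proves (2.6) and also $\mu>0$. ∎

**2.4** A divergent sequence always produces a path of shrinking chords.

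**Lemma 2.4** *Let $\{x^k\}$ satisfy the hypotheses in Theorem 1.3(b) and diverge. Let $\Gamma$ be its cluster set, $Z=\operatorname{ri}\operatorname{conv}\Gamma$ and $z_0\in Z$. Let $\pi$ be the orthogonal projection onto $A=\operatorname{aff}\Gamma$ and put $y^k=x^k-\pi x^k$. Then*
$$y^k\to0,\qquad y^k\in\Omega_{z_0},\qquad\liminf_k\langle\nabla g(x^k),y^k\rangle>0.$$
*For large $k$ the segments $[y^k,y^{k+1}]$ miss $0$, and $\rho_{z_0}$ is uniformly bounded on them.*

**Proof.** The first two assertions follow from $\Gamma\subseteq A$ and 2.2. Let $d$ be the limit of $D(\cdot,x^k)$ on $K\cap A$. If $d$ vanished at a point of $\Gamma$, the sequence would converge to that point by (2.1). Hence $2c:=\min_\Gamma d>0$. We have
$$\langle\nabla g(x^j),y^k\rangle=\big[g(x^k)-\ell_{x^j}(\pi x^k)\big]-D(x^k,x^j),$$
and the bracket has lower limit at least $2c$ as $j,k\to\infty$. Taking $j=k$ gives the third assertion.

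By (1.3), for each large $k$ there is $j\in\{k,k+1\}$ with $\langle\nabla g(x^j),y\rangle\ge c$ for all $y\in[y^k,y^{k+1}]$. For such a $y$, if $z_0+ty\in K$ and $0\le t\|y\|\le1$, then
$$tc\le g(z_0+ty)-\ell_{x^j}(z_0)\le M,$$
with $M$ independent of $k$. Since the segments tend to $0$, this gives $\rho_{z_0}(y)\le M/c$ for large $k$. ∎

**2.5 Proof of (a) ⇒ (b) ⇒ (c) ⇒ (d) in Theorem 1.3.** Assume (a) and suppose that a sequence as in (b) diverges. By Lemma 2.4, the chord condition applies to a tail of the polygonal path through the $y^k$. Therefore
$$u(z):=\lim_k\rho_z(y^k)/\rho_{z_0}(y^k)$$
exists for every $z\in Z$, along the whole sequence.

Let $p\ne q$ be cluster points. Apply Lemma 2.3, with $w^k=x^k$, to subsequences converging to $p$ and to $q$. It yields constants $\mu_p,\mu_q$, and we may assume $\mu_p\le\mu_q$. For $z_\tau=(1-\tau)p+\tau z_0$ and small $\tau$,
$$(1-\tau)d(p)\le\mu_pu(z_\tau)\le\mu_qu(z_\tau)\le d(z_\tau)-\nu(\|p-q\|/4).$$
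Letting $\tau\to0$ gives a contradiction. This proves (b), without using essential smoothness.

Now consider (1.1). By (2.3), $D(z,x^k)$ is nonincreasing for every common point $z\in K$, and $\sum_kD(x^{k+1},x^k)<\infty$. The sequence is bounded by (iv), and $\|x^{k+1}-x^k\|\to0$ by (2.1). Admissibility then puts every cluster point in every $C_i$. Hence (b) implies (c), and (d) is a special case of (c). ∎

## 3. Slow sweeping

**3.1** In this section $g$ is a kernel and the chord condition fails for points $z,z'$ and a path $y(t)$. Translate so that $z=0$. Let $F$ be the face of $K$ whose relative interior contains $0$ and $z'$, and put
$$L:=\mathbb Rz',\qquad I:=K\cap L,\qquad V:=F^\perp,\qquad\Omega:=\Omega_0\cap V,\qquad r(\theta):=\rho_0(\theta)\|\theta\|.$$
Since there are arbitrarily short chords at $0$, we have $0\notin S$. Since $0\in\operatorname{ri}I$, also $L\cap S=\emptyset$.

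We replace $y(t)$ by its orthogonal projection $\theta(t)$ onto $V$, which lies in $\Omega$ by 2.2. To justify this, fix $s\in\{0,z'\}$ and normalize so that $\rho_s(y(t))=1$ for large $t$. Then $y(t)\to0$, and $\theta(t)-y(t)$ tends to $0$ within the span of $F$. Fix $\lambda>0$ and $\tau\in(0,1)$. By (2.4), for large $t$,
$$s+\lambda y(t)\in K\quad\Longrightarr\quad s+(1-\tau)\lambda\theta(t)\in K,$$
and the same holds with $y$ and $\theta$ interchanged. Thus $\rho_s(\theta(t))\to1$. Consequently $r(\theta(t))\to0$, and the ratio in (1.2) has no limit along $\theta(t)$.

For every $R$ there is a constant $M$ such that
$$\|y\|\le M\,r(y)\quad\text{whenever }s\in L,\ y\in\Omega,\ s+y\in K,\ \|s+y\|\le R.\tag{3.1}$$
Indeed, for a small $\tau>0$ depending only on $R$, the point $-\tau s/(1-\tau)$ lies in $I$. Convexity gives $\tau y\in K$.

**3.2** We first find a limiting distance on $I$ that no convergent sequence can have while it follows the path.

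**Lemma 3.2** *There are directions $\theta^j=\theta(t_j)$ with $t_j\uparrow\infty$, a function $d$ on $I$ and a number $c_0>0$ with the following properties.*

*(i) For each $\theta\in\Omega$ there is $x\in S\cap(L+\mathbb R_+\theta)$ with $D(\cdot,x)=d$ on $I$.*

*(ii) Let $j$ run through a set containing infinitely many odd and infinitely many even integers. Suppose that $x^j\in S$ and $w^j\in K\cap(L+\mathbb R_+\theta^j)$ satisfy $D(w^j,x^j)\to0$. If $D(\cdot,x^j)\to d-c$ on $I$ for some $c\in[0,c_0]$, then $\{x^j\}$ diverges.*

**Proof.** The functions $s\mapsto\rho_s(\theta(t))/\rho_0(\theta(t))$ are concave, nonnegative and equal to $1$ at $0$. They are therefore locally uniformly bounded and equi-Lipschitz on $\operatorname{ri}I$. Choose $t_j$ so that they converge to $u$ along odd $j$ and to $\tilde u$ along even $j$, with $u(z')\ne\tilde u(z')$. Both limits are positive and concave.

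The function $\log(\tilde u/u)$ is locally Lipschitz and nonconstant. Hence its derivative is nonzero at some $s_0\in\operatorname{ri}I$ at which $u$, $\tilde u$ and $g|_I$ are differentiable. Let $\ell$ be the affine function on $L$ tangent to $g-u$ at $s_0$, and put $d=g-\ell$ on $I$.

Then $d-u$ is strictly convex and nonnegative, and vanishes only at $s_0$. In particular $d$ has bounded level sets. The derivative of $\tilde u/d$ at $s_0$ is nonzero, so this quotient is larger at some $s_1\in\operatorname{ri}I$ than at $s_0$. Choose a compact neighborhood $J\subset\operatorname{ri}I$ of $s_0$, and then $c_0>0$, such that $d\ge2c_0$ on $I$ and
$$d-u\ge2c_0\ \text{ on }(\operatorname{ri}I)\setminus J,\qquad\max_J\frac{\tilde u}{d-c}<\frac{\tilde u(s_1)}{d(s_1)-c}\quad(0\le c\le c_0).\tag{3.2}$$

(i) The plane $L+\mathbb R\theta$ meets $S$, whereas $L$ does not. Hence every point $s+\tau\theta$ of $K$ in this plane has $\tau\ge0$. On this section of $K$ define
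$$\phi_a(s+\tau\theta):=g(s+\tau\theta)-\ell(s)-a\tau.$$
Let $T$ be the set of real $a$ for which $\phi_a$ attains a positive minimum.

As $a\to-\infty$, the closed convex sets $\{\phi_a\le d(0)\}$ decrease to a nonempty bounded subset of $I$, so they are eventually bounded. The sets $\{\phi_a\le0\}$ are then compact with empty intersection, so they are eventually empty. Thus $T\ne\emptyset$. The set $T$ is bounded above. It is also open, because a closed convex function with a unique minimizer grows at least linearly.

Any minimizer $x_a$ of $\phi_a$ lies in $S$, since $g$ has slope $-\infty$ along segments entering $S$ from its boundary [15, Lemma 26.2]. The optimality condition gives
$$D(\cdot,x_a)=d-\min\phi_a\quad\text{on }I.$$
By axiom (iv), the points $x_a$ with $a\in T$ are bounded. A cluster point of them as $a\to\sup T$ minimizes $\phi_{\sup T}$, with a nonnegative value. That value is $0$ because $\sup T\notin T$. This is the required point.

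(ii) Suppose that $x^j\to p$. Then $w^j\to p$ by (2.1). By (3.1), the $V$-components of the $w^j$ tend to $0$, so $p\in I$. Apply Lemma 2.3 with $Z=\operatorname{ri}I$ and $z_0=0$, separately to odd and even $j$. It shows that both $u/(d-c)$ and $\tilde u/(d-c)$, evaluated at $(1-\tau)p$, tend to their suprema over $\operatorname{ri}I$ as $\tau\downarrow0$.

If $p\in J$, this contradicts the second inequality in (3.2). If $p\notin J$, the first inequality shows that the limit of $u/(d-c)$ is less than $1$, although its value at $s_0$ is at least $1$. ∎

**3.3** Let $W\supseteq L$ be a closed convex cone meeting $S$. If $C\supseteq W$ is closed and convex and $x^+=P_Cx$, then $\nabla g(x^+)-\nabla g(x)$ is nonnegative on $W$ and vanishes on $L$. By (2.3),
$$D(w,x)-D(w,x^+)\ge D(0,x)-D(0,x^+)\ge0\qquad(w\in W\cap K).\tag{3.3}$$
The first inequality is an equality for $w\in I$.

A *$(W,\varepsilon)$-move* from $x$ is a finite, possibly empty, succession of projections onto closed convex supersets of $W$ that ends within distance $2\varepsilon$ of $W$. We may choose any $w\in W\cap K$ as its *anchor*, and we call $D(w,x)$ its *cost*. By (3.3), the move lowers $D(\cdot,x)$ on $I$ by a constant not exceeding the cost. Also, $D(w,x')$ is at most the cost for every point $x'$ of the move.

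A *sweep* is a decreasing family $\{W_t\}_{0\le t\le1}$ of closed convex cones containing $L$ such that $W_1$ meets $S$ and, for some $\Lambda$,
$$\operatorname{dist}(w,W_t)\le\Lambda(t-s)\|w\|\qquad(s\le t,\ w\in W_s).$$
For example, if $\theta,\theta'\in\Omega$, then
$$W_t:=L+\operatorname{cone}\{(1-t)\theta+t\theta',\ \theta'\}\tag{3.4}$$
is a sweep, because the segment $[\theta,\theta']\subset V$ misses $0$.

**Lemma 3.3** *Given a sweep, a point $x\in S$ and $\kappa>0$, there is an integer $m$ with the following property. In any chain of $(W_{i/m},1/m)$-moves, $i=0,\dots,m$, starting at $x$, the moves with $i\ge1$ have anchors in $S$ with total cost at most $\kappa$.*

**Proof.** Fix $w^*\in W_1\cap S$. The quantity $D(w^*,\cdot)$ does not increase along the chain. By 2.1, the chain stays in a compact subset of $S$ that does not depend on $m$ or on the moves.

For $i\ge1$, the starting point of move $i$ is within $M/m$ of $W_{i/m}$, with $M$ independent of $m$. Take the nearest point of this cone as the anchor. For large $m$ it lies in $S$. Let $\omega$ be the modulus of continuity of $\nabla g$ on a compact neighborhood, within $S$, of the compact set above. Each cost is at most $(M/m)\,\omega(M/m)$. The total is at most $M\omega(M/m)$, which tends to $0$. ∎

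**3.4** Consider a sequence of sweeps such that the last cone of each is contained in the first cone of the next. Start at a point of the first cone supplied by Lemma 3.2(i), and use this point as the first anchor. Run the sweeps as in Lemma 3.3, with tolerances $\kappa_l$ satisfying $2\sum_l\kappa_l\le c_0$.

For the initial move of each later sweep, retain the preceding anchor. The cost of that move is at most the preceding tolerance. The sum of all costs is therefore at most $c_0$. However the moves are performed:

- the iterates lie in the bounded set $\{x\in S\mid D(0,x)\le d(0)\}$;
- along the process, $D(\cdot,x)$ tends to $d-c$ on $I$, for some $c\in[0,c_0]$;
- $D(w,x)$ and $\|w-x\|$ tend to $0$, where $x$ is a point of a move and $w$ is its anchor.

**3.5 Proof of (d) ⇒ (a) in Theorem 1.3.** Since $r$ is continuous on $\Omega$, we may approximate $\theta(t)$ by a polygonal path in $\Omega$ that has all the $\theta^j$ among its vertices and along which $r\to0$. Apply 3.4 to the sweeps (3.4) given by its successive edges. Perform each $(W,\varepsilon)$-move by one projection onto $W+\varepsilon B$, where $B$ is the closed unit ball.

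On arrival at $\theta^j$, the anchor lies in $L+\mathbb R_+\theta^j$. Lemma 3.2(ii) shows that the iterates diverge. By (3.1) their distance from $L$ tends to $0$. Hence each of the sets $W+\varepsilon B$ contains all but finitely many iterates.

Discard the steps that leave the point unchanged. For each remaining step $x\mapsto x^+$, replace its set by the larger half-space
$$\{w\mid\langle\nabla g(x^+)-\nabla g(x),w-x^+\rangle\ge0\},$$
which gives the same projection. These half-spaces $G_1,G_2,\dots$ meet $S$ and contain $0$, so they form a consistent family.

It remains to make the control admissible. At time $2q+1$, project onto $G_{q+1}$. At time $2^i(2q+1)$ with $i\ge1$, use $G_i$ if it contains the current point, and otherwise repeat the preceding set. The even steps change nothing. For each fixed $i$, the set $G_i$ is used at all sufficiently large times $2^i(2q+1)$. The control is admissible and the sequence diverges, so (d) fails. ∎

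## 4. Back to finitely many sets

**4.1** With finitely many sets, divergence requires at least three directions transverse to the cluster set. The next result contains the first assertion of Theorem 1.4.

**Theorem 4.1** *Let $g$ be a kernel. If (1.1) diverges for a finite consistent family under an almost cyclic control, then the affine hull of its cluster set has codimension at least three.*

**Proof.** By 2.5, all cluster points are feasible and Lemma 2.4 applies. Use its notation and suppose that $A$ has codimension at most two. Choose $a_i\in C_i\cap S$ and put
$$b_i=a_i-\pi a_i\in\Omega_{z_0},\qquad e^k=y^k/\|y^k\|.$$
Since $\rho_{z_0}(e^k)\to0$, we have $0\notin\Omega_{z_0}$, and every cluster point $e$ of $\{e^k\}$ lies on the boundary of $\Omega_{z_0}$. The line $\mathbb Re$ therefore misses $\Omega_{z_0}$, which contains the convex hull of the $b_i$. Thus the codimension is exactly two, and in the plane orthogonal to $A$ all the $b_i$ lie strictly on one side of $\mathbb Re$. By compactness, for all $i$ and all large $k$,
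$$b_1=\alpha b_i+\beta e^k,\tag{4.1}$$
with $\alpha>0$ and with $\alpha,|\beta|$ bounded uniformly in $i$ and $k$.

Suppose that $x^k=P_{C_i}x^{k-1}$, and put
$$m_k(w)=\langle\nabla g(x^k)-\nabla g(x^{k-1}),w-x^k\rangle.$$
For $z\in\Gamma$, the numbers $m_k(z)$ are nonnegative and summable by (2.3). Since $m_k$ is affine, there is a summable sequence $\{\varepsilon_k\}$ bounding $|m_k|$ at $\pi x^k$ and at all the points $\pi a_j$. As $m_k(x^k)=0$ and $m_k(a_i)\ge0$,
$$|\langle\nabla m_k,y^k\rangle|\le\varepsilon_k,\qquad\langle\nabla m_k,b_i\rangle\ge-\varepsilon_k.$$
Now (4.1) gives $m_k(a_1)\ge-M\varepsilon_k/\|y^k\|$ for large $k$.

Put $\Delta_k=1+D(a_1,x^k)$. Lemma 2.4 and (2.2) give $1/\|y^k\|\le M'\Delta_k$ for large $k$. By (2.3),
$$\Delta_k-\Delta_{k-1}\le-m_k(a_1)\le MM'\varepsilon_k\Delta_k.$$
Hence $\{\Delta_k\}$ is bounded. This contradicts $y^k\to0$. ∎

**4.2** In the opposite direction, the construction of Section 3 can often be compressed into finitely many sets or a single objective function.

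**Theorem 4.2** *Let $g$ be a kernel, and suppose that the chord condition fails for two points in the relative interior of a face $F$.*

*(i) If $\dim F=n-2\ge2$, there is a consistent pair of sets, one of them a hyperplane, with a divergent sequence of alternating projections.*

*(ii) If $\dim F=n-2$, there is a finite convex function $h$, attaining its minimum at a point of $K$, with a divergent proximal sequence*
$$x^{k+1}=\operatorname*{argmin}_{x\in K}\{h(x)+D(x,x^k)\}.$$

*(iii) If $\dim F\ge2$ and the tangent cone of $K$ at those points is polyhedral, there is a finite consistent family with a divergent sequence (1.1) whose cluster points are all feasible. The control uses every set infinitely often, but is not asserted to be almost cyclic.*

The requirement $\dim F\ge2$ can always be met by passing to the zone $S\times\mathbb R$. Tangent cones are polyhedral whenever $S$ is given by finitely many strict inequalities with differentiable convex functions.

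**Proof.** We keep the notation of Section 3.

*The sweeps for (i) and (ii).* Here $V$ is a plane, and the unit vectors of $\Omega$ form an open arc. Since $r(\theta(t))\to0$, the direction of $\theta(t)$ tends to an endpoint $\theta^\infty$ of this arc. Choose points $\vartheta^l$ of the arc moving monotonically to $\theta^\infty$, and apply 3.4 to the sweeps
$$W_t=L+\operatorname{cone}\{(1-t)\vartheta^l+t\vartheta^{l+1},\ \theta^\infty\}.$$
All the cones in this process are nested.

The anchors lie in $S$, and the directions of their $V$-components tend to $\theta^\infty$. For each large $j$, some point $w^j$ between two consecutive anchors therefore lies in $L+\mathbb R_+\theta^j$. These crossings occur arbitrarily late as $j\to\infty$. Let $x^j$ be the iterate at which the anchor changes. Convexity of $D(\cdot,x^j)$ gives $D(w^j,x^j)\to0$. By Lemma 3.2(ii), the process diverges. It remains to realize its moves.

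(i) Choose a hyperplane $H\supseteq L+V$, and identify $\mathbb R^n$ orthogonally with $H\times\mathbb R$. We build a function $h$ on $H$, beginning with $h=0$. To make a $(W,\varepsilon)$-move from a point of $H$, replace $h$ by
$$\max\{h,\ \gamma\operatorname{dist}(\cdot,W+\varepsilon B)^2\},\tag{4.2}$$
with $0<\gamma\le1$ specified below. The sets $\operatorname{epi}h$ and $H$ both contain $W$. Project onto them alternately until the point in $H$ is within $2\varepsilon$ of $W$. This takes finitely many steps, because the cluster points of an infinite alternation would lie in $H\cap\operatorname{epi}h\subseteq W+\varepsilon B$.

Every projection $x^+$ onto $\operatorname{epi}h$ made in this way has positive last coordinate. Otherwise $h(x^+)=0$, so $\partial h(x^+)=\{0\}$ and $\nabla g(x^+)-\nabla g(x)$ is orthogonal to $H$. As $x,x^+\in H$, strict convexity would give $x=x^+$, whereas $h(x)>0$.

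We may therefore choose each new $\gamma$ so small that all earlier projections onto the epigraph lie above the new term. They then remain the projections onto the final, smaller epigraph. The final $h$ is convex and satisfies $0\le h\le\|\cdot\|^2$. The pair $H$, $\operatorname{epi}h$ is consistent and generates the divergent sequence.

(ii) Use (4.2) on $\mathbb R^n$, and make each move by proximal steps. Since $\nabla g(x)-\nabla g(x^+)\in\partial h(x^+)$, such a step is the projection onto $\{h\le h(x^+)\}\supseteq W$. By (2.3),
$$h(x^+)\le D(0,x)-D(0,x^+),$$
so each move ends after finitely many steps. Also $h(x)>0$ implies $h(x^+)>0$, because $\partial h=\{0\}$ on the zero set of $h$. Choose every later term smaller than $h(x^+)$ at $x^+$. Then all earlier proximal steps are preserved.

(iii) Let $v_1,\dots,v_N$ generate the polyhedral cone $\operatorname{cl}\Omega$. We first show that, for each small $\delta>0$, any two sufficiently late points of the path can be joined in $\Omega$ by at most $2N$ segments on which $r\le\delta$.

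The origin is an extreme point of $K\cap V$. Separating it from the convex hull of the points of $K\cap V$ of norm $\delta$, we obtain a linear functional $b$ on $V$ such that $y\in K\cap V$ and $b(y)<1$ imply $\|y\|<\delta$. Consider the convex sets
$$\{\theta\in\Omega\mid a(\theta)>b(\theta)\},$$
where $a$ is linear and $a\le1$ on $K\cap V$. They are open in $V$, and $r\le\delta$ on each of them. Let $U_i$ be the union of those with $a(v_i)>b(v_i)$. Any two sets in this union meet near $v_i$, so any two points of $U_i$ can be joined in $U_i$ by two segments.

If $r(\theta)\|b\|<1$, a subgradient $a$ of the gauge of $K\cap V$ at $\theta$ satisfies $a(\theta)>b(\theta)$, and hence $a(v_i)>b(v_i)$ for some $i$. Thus the $U_i$ cover a tail of the path. That tail is connected, so any two of its points are linked by a chain of at most $N$ overlapping sets $U_i$. This proves the claim.

Now follow a subsequence of the $\theta^j$ with alternating parity. Each *stage* joins two consecutive members of the subsequence by at most $2N$ sweeps (3.4). Realize the moves as in (i), using $H$ and $4N$ epigraphs. Odd stages use the first $2N$ epigraphs, one for each sweep, and even stages use the others. Compute the projections of a sweep using only the terms (4.2) introduced in that sweep.

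Later terms are made harmless by small coefficients, as before. To make earlier terms harmless, note that after stage $l$ all existing terms vanish within some positive distance $\eta_l\le1/l$ of $L$. Choose the endpoint of stage $l+1$ sufficiently late on the path, and all subsequent tolerances sufficiently small. By the claim, (3.1) and (2.1), we can then keep every iterate of stage $l+2$ within $\eta_l$ of $L$. The terms inherited from stages $l,l-2,\dots$ do not affect those projections.

The sequence diverges by Lemma 3.2(ii). Its cluster points lie in $I$, which is contained in all the sets. Finally, discard any set used only finitely often, together with an initial part of the sequence. ∎

**4.3** We complete the proof of Theorem 1.4. Put $a_j=12^{-j}$ for $j\ge1$ and
$$K_0:=\{(s,y,t)\in\mathbb R^3\mid s,t\ge0,\ y^2\le st,\ t\ge2a_jy-a_j^2\text{ for all }j\}.$$
For $s\in\{2,3\}$ and $a>0$, the ray from $(s,0,0)$ in the direction $(0,1,a)$ meets the interior of $K_0$, and its parameter satisfies $\rho\le sa$.

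If $a=a_j$, then $\rho=a_j$ for both values of $s$. If $a=a_j/6$, then $\rho=sa$: the linear constraints with index $i>j$ hold because $2a_i\le a$, and the others hold because $sa\le a_i/2$. As $a\downarrow0$, the ratio of the two chords therefore takes both values $1$ and $3/2$ infinitely often.

Let $K$ be the intersection of $K_0\times\mathbb R$ with the ball of radius $10$ in $\mathbb R^4$. The chord condition fails along its two-dimensional face $\{y=t=0\}$, so Theorem 4.2(i) applies to every kernel.

Kernels on this zone exist. Let $\sigma_K$ be the support function of $K$, and put
$$\beta(x):=\Big(\int_{\|e\|=1}(\sigma_K(e)-\langle e,x\rangle)^{-4}\,de\Big)^{-1/4}\qquad(x\in S).$$
This is a negative power mean of positive affine functions, so it is concave. It is smooth on $S$ and tends to $0$ at the boundary by Fatou's lemma. Hence $\|x\|^2-\sqrt{\beta(x)}$ extends continuously to $K$, is strictly convex there, and has slope $-\infty$ along every segment entering $S$ from the boundary. By [15, Lemma 26.2] it is a kernel. ∎

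## 5. An application

**5.1** The chord condition also replaces axiom (v) in the standard convergence theorems for Bregman proximal minimization [9] and for mirror descent under relative smoothness [1].

**Corollary 5.1** *Let $g$ satisfy (i)–(iv) on a zone satisfying the chord condition. Let $\varphi$ be a closed proper convex function attaining a finite minimum on $K$. Suppose that $\{x^k\}\subset S$ satisfies one of the following:*

*(i) $\nabla g(x^k)-\nabla g(x^{k+1})\in\lambda_k\partial\varphi(x^{k+1})$, where $\lambda_k>0$ and $\sum_k\lambda_k=\infty$;*

*(ii) $\nabla g(x^k)-\nabla g(x^{k+1})=\lambda\nabla\varphi(x^k)$, where $\lambda>0$, $\varphi$ is differentiable on $S$, and $g-\lambda\varphi$ is convex on $S$.*

*Then $\{x^k\}$ converges to a minimizer of $\varphi$ on $K$.*

**Proof.** Put $\lambda_k=\lambda$ in case (ii). In both cases (2.3) and convexity give the usual inequality
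$$\lambda_k(\varphi(x^{k+1})-\varphi(z))\le D(z,x^k)-D(z,x^{k+1})\qquad(z\in K).$$
In case (i), the term $D(x^{k+1},x^k)$ may be added on the left.

Taking $z=x^k$ shows that the values $\varphi(x^k)$ decrease. Taking $z$ to be a minimizer shows that $D(z,x^k)$ decreases and that the values tend to the minimum. Thus the sequence is bounded and its cluster points are minimizers. The same choices show that $D(x^{k+1},x^k)$ is summable in case (i) and that $D(x^k,x^{k+1})$ is summable in case (ii). Now apply 2.5. ∎

In $\mathbb R^3$ the chord condition can fail only along a one-dimensional face. For kernels on three-dimensional zones, Theorem 4.2(ii) therefore shows that the condition is also necessary for the convergence of all such proximal sequences.

**5.2** The chord condition holds if, for any two points $z,z'$ of an open segment in $K$, the sets $K-z'$ and $\lambda(K-z)$ coincide near $0$ for some $\lambda>0$. This covers two large classes of curved zones.

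First, let $K=\{x\mid h_i(x)\le0,\ i=1,\dots,m\}$, where the $h_i$ are convex polynomials or, more generally, convex real analytic functions on $\mathbb R^n$. A constraint active at $z$ vanishes on the segment, and hence on its whole line. It is then constant along every parallel line [15, Corollary 8.6.1]. So $\lambda=1$ works.

Second, let $K=P\cap T^{-1}(Q)$, where $P$ is a polyhedron, $T$ is affine, and $Q$ is a closed pointed convex cone with nonempty interior whose faces all have dimension at most one or codimension at most one. This includes Lorentz cones and the three-dimensional exponential and power cones. The points $Tz$ and $Tz'$ lie in the relative interior of one face of $Q$. If that face is a ray, choose $\lambda$ with $Tz'=\lambda Tz$. Otherwise take $\lambda=1$.

In contrast, consider the cone of positive semidefinite $3\times3$ matrices. Let $y(t)$ be the symmetric matrix with zero upper left $2\times2$ block and last column $(\cos t,\sin t,e^{-t})^{\mathsf T}$. Then
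$$\rho_{\operatorname{diag}(1,s,0)}(y(t))=\frac{e^{-t}}{\cos^2t+s^{-1}\sin^2t},$$
and the ratio for $s=1$ and $s=2$ oscillates. No kernel on this cone has the convergence property in Theorem 1.3(c).
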